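# The Shape of the Defense Region Sets the Rate of Robust Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with imperfect context, the agent knows only that the true context lies in a norm ball around a prediction. Yang and Ren introduced two objectives for this setting: matching the optimal worst-case reward (Type-I) and matching the optimal worst-case regret (Type-II). The norm plays no role in their analysis. We ask whether it matters, and show that for Lipschitz rewards it determines the minimax exponent. For every norm on $\mathbb R^d$, we characterize the Type-I rate by the volume of an intersection of two balls. The rate is $T^{(d+1)/(d+2)}$ for polytopes, as with perfect context, but $T^{(d+3)/(d+5)}$ for the Euclidean ball. We then show that the two objectives have different rates. For the Euclidean ball and at least four arms, the Type-II rate is $T^{(3d+7)/(3d+13)}$ when $d\ge2$ and $T^{3/5}$ when $d=1$. All these rates are tight up to logarithmic factors.

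## 1 Introduction

A bandit agent often has to act on a forecast of its context, such as a workload or a channel state. Yang and Ren (2021) model this by placing the true context in a *defense region*, a ball of radius $\Delta$ around the forecast. They compare the agent with two oracles that know the reward function. One maximizes the worst-case reward over the region, and the other minimizes the worst-case regret.

The norm that defines the region is a modeling choice. Bounding each coordinate of the forecast error gives a cube, while bounding its energy gives a Euclidean ball. Since all norms on $\mathbb R^d$ are equivalent, one might expect this choice to affect only constants. *Can the shape of the defense region change the exponent at which robustness is learned? And is the exponent the same for the two objectives?*

We answer both questions for Lipschitz rewards and adversarial contexts.

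For Type-I robustness, we find the minimax rate for every norm and budget (Theorem 2). It has the form $T^{(p+1)/(p+2)}$ for the usual norms. The effective dimension $p$ equals $d$ for polytopes and $(d+1)/2$ for the Euclidean ball, and the $\ell_q$ norms give every value in between. Thus a round defense region removes about half of the context dimensions.

For Type-II robustness with the Euclidean norm, the effective dimension falls further, to $d/2+1/6$ when $d\ge2$ (Theorem 6). If the worst contexts for an arm are concentrated in one place, the agent can hedge by occasionally playing the arm that is best there. It therefore needs accurate estimates only where the worst contexts are spread out, and curvature limits how often this can happen.

The rate-optimal algorithms enumerate exponentially many policies. For Type-I robustness we also give a deterministic algorithm that runs in polynomial time for fixed $d$, at the cost of one more effective dimension (Theorem 3).

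## 2 Related Work

**Contextual bandits.** With perfect context, Lipschitz rewards and finitely many arms, the minimax regret has order $T^{(d+1)/(d+2)}$ under any norm (Lu, Pál, and Pál 2010; Rigollet and Zeevi 2010; Slivkins 2014). Binning the forecasts and running EXP3 in each bin gives the same bound for both robustness objectives. We know of no better earlier bound for this class.

**Bandits with imperfect context.** Yang and Ren (2021) assume a known kernel. Their Type-II analysis also requires a Lipschitz feature map and regular visits to every part of the context-arm space. We keep only the resulting Lipschitz continuity of the reward; particular kernels can of course allow faster rates. Related kernel models appear in Bogunovic et al. (2018) and Kirschner et al. (2020). Park and Faradonbeh (2022) and Wang et al. (2023) assume a stochastic relation between observed and hidden contexts.

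**Robust nonparametric learning.** Peng and Yang (2025) find minimax rates for regression with perturbed inputs. For their loss and isotropic Hölder classes, the rate depends on the size of the perturbation set and not on its shape. The benefit of randomization for minimax regret is familiar in robust optimization (Mastin, Jaillet, and Chin 2015).

**Convex approximation.** The exponent $(d-1)/2$ for approximating convex bodies is due to Dudley (1974). Our lenses are Macbeath regions, whose comparison with caps is classical (Bárány and Larman 1988). Our midpoint argument is a relative of the injectivity of displacement interpolation (McCann 1997). Lemma 9 adapts the idea of Arya, da Fonseca, and Mount (2023) of sampling in primal and dual space and linking the two through the Mahler volume.

## 3 Problem Formulation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $B$, and normalize volume so that $\operatorname{vol}B=1$. The context space is $\mathcal X=B$, and there are $K\ge2$ arms. For each arm $a$, the unknown reward function $f(\cdot,a):\mathcal X\to[0,1]$ is $1$-Lipschitz.

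### 3.1 Context Imperfectness

Fix a known budget $\Delta\in[0,1/4]$ and put $\mathcal B_\Delta(c)=\{x\in\mathcal X:\|x-c\|\le\Delta\}$. In round $t$, an adversary who sees the past chooses a forecast $\hat x_t\in\mathcal X$ and a true context $x_t\in\mathcal B_\Delta(\hat x_t)$. The agent sees $\hat x_t$ and selects an arm $a_t$, possibly at random. It then observes $x_t$ and a reward $y_t\in[0,1]$ with conditional mean $f(x_t,a_t)$.

### 3.2 Lens Volume

**Definition 1.** For $\|u\|\le\Delta$ and $\delta>0$, the *lens* and the *lens volume* are
$$M_u(\delta)=\{z:\|z+u\|\le\Delta+\delta,\ \|z-u\|\le\Delta+\delta\},\qquad V(\delta)=\min_{\|u\|\le\Delta}\operatorname{vol}M_u(\delta).$$

The function $V$ is continuous and increasing, and $\delta B\subseteq M_u(\delta)\subseteq(\Delta+\delta)B$. Hence there is a unique $\delta_T\in(0,1]$ with
$$T\delta_T^2V(\delta_T)=1.$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $K$, and also on the budget and norm when these are fixed. A tilde hides logarithmic factors.

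## 4 Robustness Objectives

Let $r(x,a)=\max_bf(x,b)-f(x,a)$. The optimal worst-case reward and regret in round $t$ are
$$MF_t=\max_a\min_{x\in\mathcal B_\Delta(\hat x_t)}f(x,a),\qquad MR_t=\min_a\max_{x\in\mathcal B_\Delta(\hat x_t)}r(x,a).$$

**Definition 2.** The minimax Type-I and Type-II excesses are
$$\mathcal E^{\rm I}_T=\inf\sup\mathbb E\sum_{t=1}^T\big[MF_t-f(x_t,a_t)\big],\qquad \mathcal E^{\rm II}_T=\inf\sup\mathbb E\sum_{t=1}^T\big[r(x_t,a_t)-MR_t\big].$$
The infimum is over agents, and the supremum is over reward models and adversaries.

These are the two sums that Yang and Ren require to be sublinear.

## 5 Robust Bandit Arm Selection

Both rate-optimal algorithms run EXP4 over a finite class of policies, so the main task is to make that class small. All proofs are in the appendices.

### 5.1 LensCover: Type-I Robustness for Every Norm

#### Algorithm

Write $g_a(c)=\min_{x\in\mathcal B_\Delta(c)}f(x,a)$. The next lemma shows that $g_a$ can be much cheaper to describe than $f(\cdot,a)$.

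**Lemma 1.** *For each $\delta\in(0,1]$ there is a family $\mathcal H$ of functions on $\mathcal X$, independent of $f$, such that $\log|\mathcal H|\lesssim\log(2/\delta)/V(\delta)$ and every $g_a$ is uniformly within $4\delta$ of a member of $\mathcal H$.*

LensCover takes $\delta=\delta_T$. It runs EXP4 over the policies $\hat x\mapsto\arg\max_a\hat g_a(\hat x)$ with $(\hat g_1,\dots,\hat g_K)\in\mathcal H^K$.

#### Analysis

**Theorem 2.** *For every norm, every $\Delta\in[0,1/4]$ and every $T\ge2$,*
$$T\delta_T\lesssim\mathcal E^{\rm I}_T\lesssim T\delta_T\sqrt{\log T},$$
*with constants depending only on $d$ and $K$. LensCover attains the upper bound.*

**Corollary 2.1.** *For a fixed norm and fixed $\Delta>0$, we have $\mathcal E_T^{\rm I}=\tilde\Theta(T^{(p+1)/(p+2)})$, where $p=d$ if $B$ is a polytope, and $p=1+(d-1)/\min\{q,2\}$ for the $\ell_q$ norm with $1\le q<\infty$. For the Euclidean norm, uniformly in $\Delta>0$,*
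$$\mathcal E_T^{\rm I}=\tilde\Theta\Big(\min\Big\{T^{\frac{d+1}{d+2}},\ \Delta^{-\frac{d-1}{d+5}}\,T^{\frac{d+3}{d+5}}\Big\}\Big).$$
*No norm has a faster rate than the Euclidean norm, or a slower rate than a polytope.*

**Remark 1.** For $d\ge2$, curvature begins to help once $\Delta$ exceeds $T^{-1/(d+2)}$, the usual bin width. A larger budget also weakens the oracle, but this alone does not explain the gain: a cube of the same radius gives no improvement in the exponent.

#### An Efficient Variant

The revealed context permits a simple algorithm, which we call MidUCB. It applies the max-min rule of Yang and Ren's MaxMinUCB with half the budget, and records each reward midway between the forecast and the true context. Its averages favor recent rewards, as in optimistic V-learning (Tian et al. 2021).

> **MidUCB.** Let $Z$ be a maximal $\delta$-separated subset of $2B$. Set $R=(\Delta+3\delta)/2$, $n=\lceil V(\delta)/(2\delta)^d\rceil$, and $H(z,a)=1$ for all $z\in Z$ and all $a$. In round $t$:
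>
> 1. Select the arm $a_t$ that maximizes $\min\{H(z,a):z\in Z,\ \|z-\hat x_t\|\le R\}$.
> 2. Observe $x_t$, and take the first $n$ points of $Z$ within distance $R$ of both $\hat x_t$ and $x_t$.
> 3. At these points, set $H(z,a_t)\leftarrow(1-\delta^2)H(z,a_t)+\delta^2y_t$.

**Theorem 3.** *For $\delta\in(0,1]$, MidUCB has expected Type-I excess*
$$O\Big(\delta T\sqrt{\log(2T/\delta)}+\frac1{\delta^2V(\delta)}\Big).$$
*This holds even if the adversary chooses $x_t$ after seeing $a_t$.*

**Remark 2.** For a Euclidean ball of fixed radius, tuning $\delta$ gives $\tilde O(T^{(d+5)/(d+7)})$. This is below the perfect-context minimax rate for all $d\ge4$.

### 5.2 MixCover: Type-II Robustness for the Euclidean Norm

Now take the Euclidean norm $|\cdot|$ and fix $\Delta>0$. Extend $f$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal X$. For $c\in\mathcal X$, this projection maps $c+\Delta B$ onto $\mathcal B_\Delta(c)$, so worst cases may be taken over full balls. Next, dilate space by $1/\Delta$. The defense regions become unit balls $B(c)=c+B$, and all $r(\cdot,a)$ and $f(\cdot,a)-f(\cdot,b)$ are $1$-Lipschitz.

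Let $\varepsilon\le1/2$ be a power of two, and let $\mathcal C\subset\mathcal X$ be an $\varepsilon$-net of size $O(\varepsilon^{-d})$. Put
$$p_1=\tfrac12,\qquad p_d=\tfrac{d-1}2+\tfrac23\quad(d\ge2).$$

#### Algorithm

**Definition 3.** Let $u:\mathbb R^d\to[0,1]$ be $1$-Lipschitz, and let $G(c)=\max_{B(c)}u$. The *steepness* of $u$ at $c$ is
$$\mu(c)=\min\Big\{\frac{u(x)-u(x')}{|x-x'|}:\ x,x'\in B(c),\ u(x)=G(c),\ |x-x'|\ge\frac{G(c)}{16}\Big\}.$$
We set $\mu(c)=0$ if $G(c)=0$.

We always have $\mu(c)\le1$, since some $x'\in B(c)$ has $|x-x'|\ge1$. The next proposition improves on Lemma 1 by allowing larger errors where $u$ is steep.

**Proposition 4.** *Let $\kappa=10^{-3}$. There is a family $\mathcal G$ of nonnegative functions on $\mathcal C$, with $\log|\mathcal G|=\tilde O(\varepsilon^{-p_d})$, such that every $u$ as above has a $\hat G\in\mathcal G$ satisfying*
$$(1-\kappa\mu(c))\,G(c)-2\varepsilon\le\hat G(c)\le G(c)\qquad\text{for all }c\in\mathcal C.\tag{1}$$

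Let $\Lambda=\{1/2,1/4,\dots,\varepsilon\}$. A *mixture* $\pi=(a,b,\lambda)$, with $\lambda\in\Lambda$, plays $b$ with probability $\lambda$ and $a$ otherwise. Its regret is $r(x,\pi)=(1-\lambda)r(x,a)+\lambda r(x,b)$. We write $G_\pi,\mu_\pi$ and $G_a,\mu_a$ for the quantities of Definition 3 applied to $r(\cdot,\pi)$ and $r(\cdot,a)$.

A policy is specified by a function $\hat G_a\in\mathcal G$ for each arm and a function $\hat G_\pi\in\mathcal G$ for each mixture. It rounds $\hat x$ to the nearest $c\in\mathcal C$ and plays a mixture that minimizes
$$S(\pi)=(1+\lambda/8)\max\big\{\hat G_\pi(c),\ (1-\lambda)\hat G_a(c)\big\}.\tag{2}$$
MixCover runs EXP4 over all these policies, with $\varepsilon\asymp T^{-1/(p_d+2)}$.

#### Analysis

The gain from mixing pays for the error allowed in (1).

**Lemma 5.** *If all $\hat G_a$ and $\hat G_\pi$ satisfy (1), then a minimizer $\pi$ of (2) has $G_\pi(c)\le\min_aG_a(c)+6\varepsilon$.*

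**Theorem 6.** *For the Euclidean norm and fixed $\Delta>0$, MixCover has expected Type-II excess $\tilde O(T^{(p_d+1)/(p_d+2)})$. For $K\ge4$ this is optimal:*
$$\mathcal E_T^{\rm II}=\tilde\Theta\big(T^{3/5}\big)\quad(d=1),\qquad\mathcal E_T^{\rm II}=\tilde\Theta\Big(T^{\frac{3d+7}{3d+13}}\Big)\quad(d\ge2).$$

**Remark 3.** Here is the intuition for the exponent when $d\ge2$. Describing one level set of $G_a$ costs about $\varepsilon^{-(d-1)/2}$ bits, and regrets of size $m$ occupy at most $m/\varepsilon$ levels. Mixing fails to help only if nearly worst contexts are spread over a distance of order $m$. On a round ball, this limits the slope of a linear regret function to $\varepsilon/m^2$, which leaves room for $m^{-2}$ levels. The two limits meet at $m=\varepsilon^{1/3}$, giving $\varepsilon^{-2/3}$ levels. Type-I robustness must resolve all $\varepsilon^{-1}$ levels.

### 5.3 Summary of Main Results

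The table lists the minimax exponents of $T$ for fixed $\Delta>0$, $d\ge2$ and $K\ge4$.

| Objective | Defense region | Effective dimension | Exponent |
|---|---|---|---|
| Ordinary regret (known) | single point | $d$ | $\frac{d+1}{d+2}$ |
| Type-I | polytope | $d$ | $\frac{d+1}{d+2}$ |
| Type-I | $\ell_q$ ball, $1\le q\le2$ | $1+\frac{d-1}q$ | $\frac{d-1+2q}{d-1+3q}$ |
| Type-I | $\ell_q$ ball, $2\le q<\infty$ | $\frac d2+\frac12$ | $\frac{d+3}{d+5}$ |
| Type-II | Euclidean ball | $\frac d2+\frac16$ | $\frac{3d+7}{3d+13}$ |

## 6 Conclusion

For Lipschitz rewards, the shape of the defense region determines how fast robustness can be learned. With a Euclidean region, matching the worst-case regret is strictly easier than matching the worst-case reward. We leave open the Type-II rate for other norms and for two or three arms, and whether the optimal rates can be attained in polynomial time.

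## Appendix A: Standard Tools

We use the following results. For (F2) and (F3), see Schneider (2014).

- **(F1)** EXP4 has expected regret at most $\sqrt{2TK\log|\Pi|}$ against each fixed member of a finite class $\Pi$ of randomized policies, for adaptive adversaries (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Theorem 4.2).
- **(F2)** If $z$ is the centroid of a convex body $C\subset\mathbb R^d$ and $y\in C$, then $z-(y-z)/d\in C$.
- **(F3)** Every convex body $E$ satisfies $\operatorname{vol}(E)\operatorname{vol}((E-E)^\circ)\gtrsim1$, where $^\circ$ denotes the polar. This combines the Mahler and Rogers–Shephard inequalities.
- **(F4)** For a fixed bounded region and $\theta\in(0,1]$, some set of $O(\theta^{-1}\log(2/\theta))$ points meets every convex subset of volume at least $\theta$. This follows from John's theorem and the net theorem of Haussler and Welzl (1987) for ellipsoids.
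- **(F5)** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $\tau>0$. Let $\partial_\tau\varphi(c)$ be the set of gradients of affine functions $\ell\le\varphi$ with $\ell(c)\ge\varphi(c)-\tau$. This set is compact and convex, with support function $v\mapsto\inf_{t>0}[\varphi(c+tv)-\varphi(c)+\tau]/t$ (Rockafellar 1970, §23).

Both lower bounds use a form of Assouad's lemma.

**Lemma 7.** *Let $\omega$ be uniform on $\{1,2\}^N$, and let rewards be Bernoulli with means $f_\omega\in[1/4,3/4]$. Suppose that flipping $\omega_i$ changes $f_\omega$ by at most $\varepsilon$, and only at contexts in $S_i$, where the $S_i$ are disjoint. Independently in each round, draw $i_t$ uniformly from $\{1,\dots,N\}$, and draw $(\hat x_t,x_t)$ from a law depending only on $i_t$. If $T\varepsilon^2\le N/12$, then every agent has $\Pr(a_t\ne\omega_{i_t})\ge1/4$ for all $t\le T$.*

*Proof.* Let $q_i=\Pr(x_t\in S_i)$, so that $\sum_iq_i\le1$. Flipping $\omega_i$ changes the law of the history by at most $\frac{16}3\varepsilon^2Tq_i$ in KL divergence. By Pinsker's inequality,
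$$\Pr(a_t\ne\omega_i\mid i_t=i)\ge\tfrac12\Big(1-\sqrt{8\varepsilon^2Tq_i/3}\Big).$$
Average over $i$ and apply Jensen's inequality. ∎

## Appendix B: Proofs Related to Type-I Robustness

Since $\mathcal X$ is convex, for $x,c\in\mathcal X$ and $s\ge0$ we have
$$\|x-c\|\le\Delta+s\ \Longrightarrow\ f(x,a)\ge g_a(c)-s.\tag{3}$$
In particular, $g_a$ is $1$-Lipschitz. For $x\in\mathcal B_\Delta(c)$, define
$$L(c,x)=\{z:\|z-c\|\le(\Delta+\delta)/2,\ \|z-x\|\le(\Delta+\delta)/2\}.$$
This set is a translate of $\frac12M_{x-c}(\delta)$. It lies in $2B$ and has volume at least $2^{-d}V(\delta)$.

### B.1 Proof of Lemma 1

Take a $\delta$-net of $\mathcal X$ with at most $(3/\delta)^d$ points. For each net point $c$, let the *witness* $x(c)\in\mathcal B_\Delta(c)$ attain $g_a(c)$. Process the net in increasing order of $g_a$. Keep $c$ unless some previously kept $c'$ has $\|c-x(c')\|\le\Delta+\delta$.

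If $c'$ is kept before $c$, then $L(c,x(c))$ and $L(c',x(c'))$ are disjoint, because a common point would give $\|c-x(c')\|\le\Delta+\delta$. Comparing volumes shows that at most $4^d/V(\delta)$ points are kept.

For each kept $c$, record a pair $(y,h)$. Here $y$ is a net point nearest to $x(c)$, and $h$ is $g_a(c)$ rounded up to a multiple of $\delta$. Define
$$\hat g(\hat x)=\min\{h:(y,h)\text{ recorded},\ \|y-\hat x\|\le\Delta+3\delta\},$$
with $\min\emptyset=1$.

Each pair in this minimum comes from a witness within $\Delta+4\delta$ of $\hat x$. So $\hat g\ge g_a-4\delta$ by (3).

Conversely, let $c$ be a net point nearest to $\hat x$. Some kept $c'$, possibly $c$ itself, has $\|c-x(c')\|\le\Delta+\delta$ and $g_a(c')\le g_a(c)$. Its pair enters the minimum, so $\hat g\le g_a+2\delta$.

Let $\mathcal H$ consist of the functions defined by all lists of at most $4^d/V(\delta)$ pairs. There are $O(\delta^{-d-1})$ possible pairs, which gives the size bound. ∎

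### B.2 Proof of Theorem 2

Write $\delta=\delta_T$.

**Upper bound.** By Lemma 1, one fixed policy earns at least $MF_t-8\delta$ in every round. By (F1), the expected excess is at most
$$8\delta T+O\Big(\sqrt{T\log(2/\delta)/V(\delta)}\Big).$$
Now use $1/V(\delta)=T\delta^2$ and $\delta\gtrsim T^{-1/2}$.

**Lower bound.** Let $M=M_u(\delta)$ attain $V(\delta)$, and put $\Gamma=(\Delta+\delta)B-u$. Then $M=\Gamma\cap(-\Gamma)$. Let the linear functional $\ell$ be the centroid of $\Gamma^\circ$. We have $\ell\le1$ on $\Gamma\supseteq\delta B$, so $\ell$ is $(1/\delta)$-Lipschitz.

By (F2), $(d+1)\ell(y)-\ell'(y)\le d$ for all $\ell'\in\Gamma^\circ$ and $y\in\Gamma$. If also $\ell(y)\ge-10$, then $\ell'(-y)\le C_0:=11d+10$ for all such $\ell'$, and so $-y\in C_0\Gamma$. Thus
$$\Gamma\cap\{\ell\ge-10\}\subseteq C_0M.\tag{4}$$

Choose a maximal set $c_1,\dots,c_N\in\frac12B$ for which the sets $c_i+2C_0M$ are disjoint. The sets $c_i+4C_0M$ cover $\frac12B$, so $N\ge(8C_0)^{-d}/V(\delta)$. Put $z_i=c_i+u$.

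Let $\psi(y)=\min\{1,(2-\|y\|_M/C_0)_+\}$, where $\|\cdot\|_M$ is the norm with unit ball $M$. With $\varepsilon=c_0\delta$ for a small constant $c_0$, define
$$f_\omega(x,a)=\frac12-\frac\varepsilon{10}\ell(x)+\varepsilon\sum_{i:\,\omega_i=a}\psi(x-z_i).$$
The bumps have disjoint supports and $M\supseteq\delta B$. Hence $f_\omega$ is $1$-Lipschitz with values in $[1/4,3/4]$.

Let $x\in\mathcal B_\Delta(c_i)$, so that $y=x-z_i\in\Gamma$. If $\ell(y)\ge-10$, then $\psi(y)=1$ by (4), and the linear term loses at most $\varepsilon/10$ relative to $z_i$. If $\ell(y)<-10$, the linear term gains at least $\varepsilon$. In both cases,
$$f_\omega(x,\omega_i)\ge f_\omega(z_i,\omega_i)-\varepsilon/10.$$

Present $(\hat x_t,x_t)=(c_{i_t},z_{i_t})$. The excess in round $t$ is then at least $\varepsilon\mathbf 1\{a_t\ne\omega_{i_t}\}-\varepsilon/10$. For small $c_0$ we have $T\varepsilon^2=c_0^2/V(\delta)\le N/12$. Lemma 7 gives expected excess at least $3\varepsilon T/20$. ∎

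### B.3 Proof of Corollary 2.1

For the Euclidean norm, the smallest lens has $|u|=\Delta$. It has half-thickness $\delta$ and radius $\sqrt{2\Delta\delta+\delta^2}$. Hence
$$V(\delta)\asymp\delta^{(d+1)/2}(\Delta+\delta)^{(d-1)/2}.$$
For any norm, take $u/\Delta$ to be a contact point of $B$ with its smallest enclosing ellipsoid, which has volume $O(1)$. The lens of $B$ lies in the corresponding lens of the ellipsoid, so the same expression bounds $V$ from above. Also $V(\delta)\ge\delta^d$ for every norm.

Now fix $\Delta>0$. By convexity, $M_u(\delta)$ shrinks as $u$ is scaled up, so we may assume $\|u\|=\Delta$. Let $\ell$ be a functional of norm one with $\ell(u)=\Delta$. For $z\in M_u(\delta)$, one of $u\pm z$ lies in the cap $(\Delta+\delta)B\cap\{\ell\ge\Delta\}$. This cap has volume

- $O(\delta^d)$ if $B$ is a polytope and $\ell$ exposes a vertex;
- $O(\delta^{1+(d-1)/q})$ for the $\ell_q$ norm with $u=\Delta e_1$ and $\ell$ the first coordinate;
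- $O(\delta^{(d+1)/2})$ for $2\le q<\infty$ with $u\propto(1,\dots,1)$, where the sphere has positive curvature.

For the matching lower bound, put $q'=\min\{q,2\}$. The standard smoothness inequality for $\ell_q$ gives $\|u+z\|+\|u-z\|\le2\Delta+O(\|z\|^{q'})$. On $\ker\ell$, both terms on the left are at least $\Delta$. So $M_u(\delta)$ contains a disc of radius $\gtrsim\delta^{1/q'}$ in $\ker\ell$. It is convex and contains $\delta B$, so its volume is $\gtrsim\delta^{1+(d-1)/q'}$.

Substituting these estimates in Theorem 2 proves the corollary. ∎

### B.4 Proof of Theorem 3

The $\delta$-balls around $Z$ cover $L(\hat x_t,x_t)$. By volume, at least $n$ of them meet this set, and their centers are within $R$ of both contexts. So Step 2 is feasible. Also $|Z|\le(5/\delta)^d$.

Let $h(z,a)$ be the minimum of $f(\cdot,a)$ over $\mathcal X\cap(z+RB)$, or $1$ if this set is empty. Every reward used to update $H(z,a)$ has conditional mean at least $h(z,a)$. After $k$ updates, $H(z,a)$ is a convex combination of $1$ and these rewards. The reward weights are $\delta^2(1-\delta^2)^{k-j}$, and their squares sum to at most $\delta^2$.

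Apply the Azuma–Hoeffding inequality to each $(z,a,k)$, taking the noise to be zero for updates that never occur. With probability at least $1-\delta$, we get $H\ge h-\beta$ at all times, where $\beta=O(\delta\sqrt{\log(2T/\delta)})$.

Let $m_t$ be the max-min value in Step 1. On this event, (3) and $2R=\Delta+3\delta$ give $m_t\ge MF_t-3\delta-\beta$.

On the other hand, $m_t$ is at most the average of $H(z,a_t)$ over the $n$ points about to be updated. At each of them, $H-y_t=(H-H_{\rm new})/\delta^2$. These differences telescope, so
$$\sum_t(m_t-y_t)\le\frac{K|Z|}{n\delta^2}\le\frac{10^dK}{\delta^2V(\delta)}.$$
Take expectations. The failure event contributes at most $\delta T$. ∎

## Appendix C: Proofs Related to Type-II Robustness

We use the dilated coordinates of Section 5.2 until the lower bound in C.4.

### C.1 Covering Nested Sets by Balls

In this subsection, $d\ge2$, $0<\rho\le2$ and $n\lesssim1/\varepsilon$. Let $U_0\supseteq\dots\supseteq U_n$ be nonempty closed sets with $U_k+\frac\varepsilon4B\subseteq U_{k-1}$. Define
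$$\psi_y(z)=1+\varepsilon-|z-y|^2,\qquad \Psi_k(z)=\max\Big\{0,\ \max_{y\in U_k}\psi_y(z)\Big\}.$$
For $D\in[\varepsilon,1]$ and $1\le k\le n$, let $F_k$ be the set of $z\in\mathcal X+2B$ such that $\Psi_k(z)\le5D$ and there exist
$$x\in U_k,\quad x'\in U_{k-1}\quad\text{with}\quad|x-x'|\ge\rho,\quad\psi_x(z)\ge-5D,\quad\psi_{x'}(z)\ge-5D.$$
We call $(k,x,x')$ a *certificate* for $z$. It satisfies $\big||x-z|-1\big|\le6D$ and $|x'-z|\le1+6D$.

**Lemma 8.** *We have $\operatorname{vol}F_k\lesssim D$ for each $k$, and $\sum_k\operatorname{vol}F_k\lesssim D^2/(\varepsilon\rho^2)$.*

*Proof.* **One level.** We may assume that $D$ is small. There is a fixed finite set of unit vectors such that every certificate has $v\cdot(x-z)\ge1/2$ for one of them. For this $v$ and $0\le t\le1/2$,
$$\Psi_k(z+tv)\ge\psi_x(z+tv)\ge-5D+t/2.$$
So $z+tv\notin F_k$ for $20D<t\le1/2$. The points of $F_k$ assigned to $v$ therefore meet each line parallel to $v$ in length $O(D)$. Fubini's theorem gives the first bound.

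**Reduction to the union.** Decreasing $\rho$ enlarges $F_k$, so at the cost of a constant we assume $\rho\le1/100$. We also assume that $D/\rho^2$ is smaller than a suitable constant. Otherwise the second bound follows from the first and $n\lesssim1/\varepsilon$.

If $z\in F_k$, then $|\operatorname{dist}(z,U_k)-1|\le6D$. Once positive, this distance grows by at least $\varepsilon/4$ each time $k$ increases. Hence $z$ lies in $O(D/\varepsilon)$ of the sets $F_k$. It suffices to show that $F=\bigcup_kF_k$ has volume $O(D/\rho^2)$.

**Crossing curves.** Cover $\mathcal X+2B$ by $O(1)$ balls of a small constant radius $\eta$. Fix one such ball $Q$ and move its center to the origin. Let $W\ni0$ be a finite $\frac12$-net of $20B$. For $w\in W$, put
$$\Phi_w(\zeta)=\zeta+|\zeta|^2w.$$
On $2Q$ this map is injective, its derivative is $I+O(\eta)$, and its image contains $Q$.

For a unit vector $v$, say that $(w,v)$ *crosses* at $z=\Phi_w(\zeta)\in F\cap Q$ if some certificate for $z$ satisfies
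$$\psi_x(\Phi_w(\zeta+tv))\ge-5D+\frac{\rho t}{200},\qquad\psi_{x'}(\Phi_w(\zeta-tv))\ge-5D+\frac{\rho t}{200}.\tag{5}$$
Each inequality is required for all $t\ge0$ for which the argument of $\Phi_w$ lies in $2Q$.

Suppose that $(w,v)$ crosses at $z=\Phi_w(\zeta)$ and at $\tilde z=\Phi_w(\zeta+tv)$, where $t>0$. Let the certificates be $(k,x,x')$ and $(\tilde k,\tilde x,\tilde x')$. If $\tilde k\le k$, then $x\in U_{\tilde k}$, so $\psi_x(\tilde z)\le5D$. If $\tilde k>k$, then $\tilde x'\in U_k$, so $\psi_{\tilde x'}(z)\le5D$. In either case, (5) gives $t\lesssim D/\rho$.

By Fubini's theorem, each pair $(w,v)$ crosses on a set of volume $O(D/\rho)$. We claim that every $z\in F\cap Q$ has some $w$ for which the crossing directions $v$ have spherical measure $\gtrsim\rho$. Integrating over $v$ and summing over $w$ then gives $\rho\operatorname{vol}(F\cap Q)\lesssim D/\rho$, as required.

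To prove the claim, fix a certificate for $z$.

**Case 1: $|x'|\le1/2$ or $x\cdot x'\le0$.** Take $w=0$ and use
$$\psi_y(z\pm tv)=\psi_y(z)\pm2t\,v\cdot(y-z)-t^2,\qquad t\le4\eta.$$
If $|x'|\le1/2$, then $\psi_{x'}\ge1/2$ on $2Q$, and every $v$ in a fixed neighborhood of $x/|x|$ satisfies (5). Otherwise, every $v$ in a fixed neighborhood of $(x-x')/|x-x'|$ has $v\cdot x\ge1/10$ and $v\cdot x'\le-1/10$. This again gives (5).

**Case 2: $|x'|>1/2$ and $x\cdot x'>0$.** Choose $w$ within $1/2$ of $8(x+x')$. Then $w\cdot y\ge1$ for $y\in\{x,x'\}$. The Hessian of $\psi_y\circ\Phi_w$ on $2Q$ is $(4w\cdot y-2)I+O(\eta)$, so both functions are convex there.

Let $J$ be the derivative of $\Phi_w$ at $\zeta$. The two gradients at $\zeta$ are $\alpha=2J^\top(x-z)$ and $\alpha'=2J^\top(x'-z)$. Write $\alpha'=\beta\alpha+\nu$ with $\nu\perp\alpha$, and note that $|\beta|\le2$. Consider the unit vectors with
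$$\rho/200\le\alpha\cdot v\le\rho/100.$$
They have measure $\gtrsim\rho$, and by convexity they satisfy the first inequality in (5).

If $|\nu|\ge\rho/10$, require in addition that $\nu\cdot v\le-|\nu|/2$. Since $\nu\perp\alpha$, the remaining directions still have measure $\gtrsim\rho$. They satisfy $\alpha'\cdot v\le-3\rho/100$, and convexity gives the second inequality.

If $|\nu|<\rho/10$, then $x'-z=\beta(x-z)+\nu'$ with $|\nu'|\le\rho/10$. The assumptions of Case 2 force $\beta>0$. Since $|x-x'|\ge\rho$, we have $|1-\beta|\,|x-z|\ge0.9\rho$. If $\beta>1$, this would give $|x'-z|\ge1-6D+0.8\rho>1+6D$, which is impossible. Hence $\beta<1$ and $|x'-z|\le1-\rho/2$, so $\psi_{x'}(z)\ge\rho/2$. Since $|\alpha'\cdot v|\le\rho$ and $t\le4\eta$, convexity again gives the second inequality. ∎

**Lemma 9.** *Let $P_1,\dots,P_n\subseteq\mathcal C$. Suppose that for each $c\in P_k$, the ball $B(c)$ contains points $x\in U_k$ and $x'\in U_{k-1}$ with $|x-x'|\ge\rho$. Then each $P_k$ can be covered by open balls contained in $U_k+(1+\varepsilon)B$, using*
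$$\tilde O\big(\varepsilon^{-(d-1)/2}\min\{n,\sqrt n/\rho\}\big)$$
*balls in total.*

*Proof.* On $P_k$ we have $\varepsilon\le\Psi_k<2$. Fix $k$ and a power of two $D\in[\varepsilon,1]$. We cover the points $c\in P_k$ with $D\le\Psi_k(c)<2D$. Put $\tau=D/4$.

**From affine functions to balls.** The function $\varphi(z)=\Psi_k(z)+|z|^2$ is convex, being a supremum of $|z|^2$ and affine functions. If $\ell\le\varphi$ is affine, then $\{z:\ell(z)>|z|^2\}$ is an open ball, possibly empty. It lies in $\{\Psi_k>0\}\subseteq U_k+(1+\varepsilon)B$. It contains $c$ whenever $\varphi(c)-\ell(c)\le3\tau$.

**Primal and dual regions.** Let $E_c=\partial_\tau\varphi(c)$. Since $|z|^2\le\varphi\le|z|^2+2$, all these sets lie in a fixed bounded region. They have nonempty interior because the conjugate of $\varphi$ is finite, and hence continuous. Put $M_c=\frac\tau2(E_c-E_c)^\circ$. By (F3),
$$\operatorname{vol}(E_c)\operatorname{vol}(M_c)\gtrsim D^d.\tag{6}$$

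Let $\ell_c$ be a supporting affine function of $\varphi$ at $c$. For $v\in M_c$, (F5) gives a $t>0$ with $(\varphi-\ell_c)(c+tv)+\tau<t\tau$. This forces $t>1$, and convexity then gives
$$0\le\varphi-\ell_c\le\tau\quad\text{on }c+M_c.\tag{7}$$
Adding (7) at $c+v$ and $c-v$ yields
$$\Psi_k(c+v)+\Psi_k(c-v)+2|v|^2\le2\Psi_k(c)+2\tau\le5D.$$
For $y\in\{x,x'\}$, we also have $\psi_y(c+v)+\psi_y(c-v)\ge-2|v|^2$. Since $\psi_x\le\Psi_k$, it follows that $\psi_x\ge-5D$ at both points. Moreover, $\psi_{x'}\ge-5D$ at one of them at least. Therefore
$$c+v\in F_k\quad\text{or}\quad c-v\in F_k\qquad\text{for every }v\in M_c.\tag{8}$$

**Large dual regions.** Fix $\theta\in(0,1]$. By (F4), some $O(\theta^{-1}\log(2/\theta))$ gradients meet every $E_c$ of volume at least $\theta$. The largest affine minorants of $\varphi$ with these gradients cover all the corresponding points $c$.

**Small dual regions.** Among the remaining points, choose a maximal family for which the sets $c+\frac12M_c$ are disjoint. By (6), each of these sets has volume $\gtrsim D^d/\theta$. By (8), at least half of its volume lies in $F_k$. So the family has $O(\theta D^{-d}\operatorname{vol}F_k)$ members.

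For any remaining $c$, there are a member $c'$ and a vector $v\in M_c$ with $c+v/2\in c'+\frac12M_{c'}$. By (7), the affine function $A=\ell_c-\ell_{c'}$ satisfies $A(c+v/2)\le\tau$ and $A(c+v)\ge-\tau$. Hence $\varphi(c)-\ell_{c'}(c)=A(c)\le3\tau$, and $\ell_{c'}$ covers $c$.

**Counting.** Take $\theta=\min\{1,(D^d/\operatorname{vol}F_k)^{1/2}\}$. This uses $\tilde O(1+D^{-d/2}\sqrt{\operatorname{vol}F_k})$ balls. By Lemma 8 and the Cauchy–Schwarz inequality, the sum over $k$ is
$$\tilde O\Big(n+\min\Big\{nD^{-\frac{d-1}2},\ \frac{\sqrt n}{\rho\sqrt\varepsilon}D^{-\frac{d-2}2}\Big\}\Big).$$
Use $D\ge\varepsilon$, $d\ge2$ and $n\lesssim\sqrt{n/\varepsilon}$, and sum over the $O(\log(1/\varepsilon))$ values of $D$. ∎

### C.2 Proof of Proposition 4

**Grouping the points.** The lower bound in (1) is automatic when $G(c)\le\varepsilon$. For every other $c\in\mathcal C$, fix $x,x'$ attaining $\mu(c)$. Group these points by the powers of two $m,\rho,s$ with
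$$m\le G(c)<2m,\qquad\rho\le|x-x'|<2\rho,\qquad s\le\max\{\varepsilon,\mu(c)G(c)\}<2s.$$
Then $\varepsilon\le s\le m\le1$ and $m/16\le\rho\le2$, so there are $O(\log^3(1/\varepsilon))$ groups. Within a group,
$$u(x')\ge G(c)-4s\rho/m.$$

Fix a group. Let $h(c)$ be $G(c)$ rounded down to a multiple of $\kappa s$. Put
$$q=\lceil4\rho/(\kappa m)\rceil+1\asymp\rho/m,\qquad\sigma=q\kappa s\ge4s\rho/m+\kappa s\ge s/4.$$
Split the group into classes according to $h(c)/(\kappa s)$ modulo $q$. At most $\min\{q,O(m/s)\}$ classes are nonempty.

In one class, $h(c)$ ranges over a progression $h_k=h_0+k\sigma$, $1\le k\le n$, where $n\lesssim1+m/\sigma$ and $h_n$ is attained. Let $P_k$ be the points of the class with $h(c)=h_k$, and let $U_k=\{u\ge h_k\}$. Since $u$ is $1$-Lipschitz, $U_k+\sigma B\subseteq U_{k-1}$. For $c\in P_k$,
$$u(x)\ge h_k,\qquad u(x')\ge h_{k-1}+\kappa s.\tag{9}$$

**The case $d\ge2$.** By (9), Lemma 9 applies to each class. Summing over the nonempty classes,
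$$\sum n\lesssim\frac ms+\frac{qm}\sigma\lesssim\frac ms,\qquad\sum\frac{\sqrt n}\rho\lesssim\frac q\rho\sqrt{\frac ms}\lesssim\frac1{\sqrt{ms}}.$$
The smaller of these two bounds is at most their weighted geometric mean
$$(m/s)^{1/3}(ms)^{-1/3}=s^{-2/3}\le\varepsilon^{-2/3}.$$
So the group is covered by $\tilde O(\varepsilon^{-p_d})$ balls.

**The case $d=1$.** Each $P_k$ is covered by $O(1)$ open intervals inside $U_k+(1+\varepsilon)B$, since the components of this set have length at least two.

Let $c\in P_k$ and $\tilde c\in P_j$ with $j<k$. By (9), both $u(x)$ and $u(x')$ exceed $G(\tilde c)$. So $x$ and $x'$ lie in $B(c)\setminus B(\tilde c)$, an interval of length at most $|c-\tilde c|$. Hence $|c-\tilde c|\ge\rho$, and only $O(1/\rho)$ of the sets $P_k$ are nonempty. The number of intervals for the group is therefore
$$O(\min\{m/s,\ q/\rho\})=O(\min\{m/s,\ 1/m\})=O(\varepsilon^{-1/2}).$$

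**Encoding.** Label each ball used for $P_k$ by $h_k-\varepsilon$. Let $\hat G(c)$ be the maximum of zero and the labels of all balls containing $c$.

On $U_k+(1+\varepsilon)B$ we have $G\ge h_k-\varepsilon$, so $\hat G\le G$. For $c\in P_k$,
$$\hat G(c)\ge G(c)-\kappa s-\varepsilon\ge(1-\kappa\mu(c))G(c)-2\varepsilon.$$
There are $O(1/\varepsilon)$ possible labels. Balls have VC dimension $d+1$, so by Sauer's lemma they cut out $\varepsilon^{-O(1)}$ subsets of $\mathcal C$. Thus $\hat G$ is specified by $\tilde O(\varepsilon^{-p_d})$ bits. ∎

### C.3 Proof of Lemma 5

We omit the argument $c$. Every mixture has $(1-\lambda)G_a\le G_\pi$, and so
$$S(\pi)\le(1+\lambda/8)G_\pi.\tag{10}$$
Let $\pi=(a,b,\lambda)$ minimize $S$, and put $G=G_a$. Comparison with the mixtures $(a',a',\varepsilon)$ gives $S(\pi)\le\min_{a'}G_{a'}+\varepsilon$. By (1), $(1-\kappa)G_\pi\le G+3\varepsilon$.

If $G\le2\varepsilon$, then $G_\pi\le6\varepsilon$ and we are done. Otherwise $G_\pi\le4G$, and it suffices to prove $S(\pi)\ge G_\pi-3\varepsilon$.

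**Bounding the steepness.** Say that $\lambda'\in\Lambda$ *helps* if $G_{(a,b',\lambda')}\le(1-\lambda'/2)G$ for some arm $b'$. Let $\lambda^*$ be the largest value that helps, or $\varepsilon/2$ if none does. We claim that
$$\mu_\pi\le10\max\{\lambda,\lambda^*\},\qquad\mu_a\le10\lambda^*.\tag{11}$$

Put $\bar\lambda=2\max\{\lambda,\lambda^*\}$. If $\bar\lambda=1$, the first claim is trivial. Otherwise $\bar\lambda\in\Lambda$ and it does not help.

Let $x$ maximize $u=r(\cdot,a)$ on $B(c)$, and let $b'$ be a best arm at $x$. Then $r(x',b')\le|x-x'|$ for all $x'$. Since $\bar\lambda$ does not help, some $x'\in B(c)$ has
$$(1-\bar\lambda)u(x')+\bar\lambda|x-x'|>(1-\bar\lambda/2)G.$$
It follows that $|x-x'|>G/2$ and $G-u(x')\le2\bar\lambda|x-x'|$.

Let $y$ maximize $r(\cdot,\pi)$ on $B(c)$, and let $y'$ be whichever of $x,x'$ is farther from $y$. Then $|y-y'|\ge|x-x'|/2\ge G_\pi/16$. The function $r(\cdot,\pi)-u=\lambda(f(\cdot,a)-f(\cdot,b))$ is $\bar\lambda$-Lipschitz. Hence
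$$r(y,\pi)-r(y',\pi)\le G-u(y')+\bar\lambda|y-y'|\le5\bar\lambda|y-y'|.$$
This proves the first claim in (11). The same argument with $\lambda=0$ proves the second.

**The case $\lambda\ge\lambda^*/8$.** By (1) and (11),
$$S(\pi)\ge(1+\lambda/8)\big[(1-80\kappa\lambda)G_\pi-2\varepsilon\big]\ge G_\pi-3\varepsilon.$$

**The case $\lambda<\lambda^*/8$.** Here $\lambda^*$ helps. Minimality of $\pi$ and (10) give $S(\pi)\le(1-3\lambda^*/8)G$. On the other hand, (1) and (11) give
$$S(\pi)\ge(1-\lambda)\hat G_a\ge(1-\lambda^*/4)G-2\varepsilon.$$
Therefore $\lambda^*G\le16\varepsilon$, and
$$S(\pi)\ge\hat G_\pi\ge G_\pi-40\kappa\lambda^*G-2\varepsilon\ge G_\pi-3\varepsilon.\qquad∎$$

### C.4 Proof of Theorem 6

**Upper bound.** The functions $G_a$ and $G_\pi$ are $1$-Lipschitz. By Proposition 4 and Lemma 5, one fixed policy has expected regret at most $MR_t+8\varepsilon$ in every round. A policy is specified by $O(\log(1/\varepsilon))$ members of $\mathcal G$. So (F1) bounds the expected excess by
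$$8\varepsilon T+\tilde O\big(\sqrt{T\varepsilon^{-p_d}}\big)=\tilde O\big(T^{(p_d+1)/(p_d+2)}\big).$$

**Lower bound: construction.** Return to the original coordinates, and write $x^{(j)}$ for the $j$th coordinate of $x$. Let $\varepsilon$ be small in terms of $\Delta$. Put $w=\varepsilon^{1/3}$ if $d\ge2$ and $w=\varepsilon^{1/2}$ if $d=1$. Let $\gamma=\Delta w/400$.

Let $c_1,\dots,c_N$ be the points in $\frac12B$ of a rectangular grid. Its spacing is $4\varepsilon/\gamma$ in the first coordinate and $3\sqrt\varepsilon$ in the others. Then
$$N\asymp(\gamma/\varepsilon)\,\varepsilon^{-(d-1)/2}\asymp\varepsilon^{-p_d}.$$
Put $z_i=c_i+\Delta e_1$, $\beta(x)=\gamma(1+x^{(1)})$ and $\chi(x)=\operatorname{dist}(x^{(d)},4w\mathbb Z)$. Define
$$r_1(x)=\beta(x)+\sum_{i:\,\omega_i=2}\big(\varepsilon-\tfrac12|x-z_i|\big)_+,\qquad r_2=\beta+\frac\varepsilon6,$$
$$r_3=(\chi-w)_+,\qquad r_4=(w-\chi)_+.$$
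Any further arms copy arm 4. Set $f_\omega(x,a)=3/4-r_a(x)$.

The spikes in $r_1$ have disjoint supports, so $f_\omega$ is $1$-Lipschitz with values in $[1/4,3/4]$. All $r_a$ are nonnegative and $\min\{r_3,r_4\}=0$. Hence $r_a$ is the regret of arm $a$.

**The oracle.** Let $h_i=\beta(z_i)$, which is the maximum of $\beta$ on $\mathcal B_\Delta(c_i)$. Consider a spike $j\ne i$; it has radius $2\varepsilon$.

- If $c_j^{(1)}=c_i^{(1)}$, then $|z_j-c_i|^2\ge\Delta^2+9\varepsilon>(\Delta+2\varepsilon)^2$, so the spike misses $\mathcal B_\Delta(c_i)$.
- If $c_j^{(1)}>c_i^{(1)}$, then $|z_j-c_i|\ge\Delta+4\varepsilon/\gamma$, so it misses as well.
- If $c_j^{(1)}<c_i^{(1)}$, then $r_1\le h_i-4\varepsilon+2\gamma\varepsilon+\varepsilon\le h_i$ on its support.

Thus, when $\hat x_t=c_i$, arm $\omega_i$ shows that
$$MR_t\le h_i+\frac\varepsilon6\mathbf 1\{\omega_i=2\}.\tag{12}$$

**The true contexts.** There are points $z_i^+,z_i^-\in\mathcal B_\Delta(c_i)$ with
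$$\chi(z_i^+)=2w,\qquad\chi(z_i^-)=0,\qquad\beta(z_i^\pm)\ge h_i-\varepsilon/100.$$
For $d\ge2$, move from $z_i$ along the boundary circle in the $(e_1,e_d)$-plane. The last coordinate needs to change by at most $2w$, so $\beta$ drops by at most $4\gamma w^2/\Delta=\varepsilon/100$. For $d=1$, move left by at most $4w$, so $\beta$ drops by at most $4\gamma w\le\varepsilon/100$.

Given $i_t=i$, present $\hat x_t=c_i$ and draw $x_t$ uniformly from the list $(z_i,z_i^+,z_i^-)$. Then
$$\mathbb Er_1\ge h_i+\frac\varepsilon3\mathbf 1\{\omega_i=2\}-\frac\varepsilon{100},\qquad\mathbb Er_2\ge h_i+\frac\varepsilon6-\frac\varepsilon{100}.$$
Every other arm has expected regret at least $w/3\ge h_i+\varepsilon$.

By (12), the conditional expected excess in round $t$ is at least
$$\frac\varepsilon6\mathbf 1\{a_t\ne\omega_{i_t}\}-\frac\varepsilon{100}.$$
Take $\varepsilon=c_0T^{-1/(p_d+2)}$, with $c_0$ small enough that $T\varepsilon^2\le N/12$. Lemma 7 gives
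$$\mathcal E_T^{\rm II}\ge\Big(\frac1{24}-\frac1{100}\Big)\varepsilon T\gtrsim T^{(p_d+1)/(p_d+2)}.\qquad∎$$
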